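# On Two-Channel Convexity Preserving Systems and the Multipliers of Convex Harmonic Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the discrete-time linear time-invariant systems with two inputs and two outputs that leave the set of positively oriented convex contours of a given period $T\ge4$ invariant. A complex kernel has this property if and only if all of its real projections preserve periodic monotonicity and its gain at the frequency $2\pi/T$ is at least its gain at $-2\pi/T$. This can be checked with $\mathcal O(T)$ determinants of order two. For a real $2\times2$ kernel, every scalar channel has to preserve periodic monotonicity, and the only further requirement concerns the frequency response at $2\pi/T$. It is slightly weaker for kernels without higher harmonics.

By passing to the circle, we answer the multiplier problem of Clunie and Sheil-Small for the class $K_H$ of convex harmonic mappings. Convolution with a harmonic function preserves $K_H$ if and only if it sends the normalized sense-preserving affine images of the harmonic half-plane mapping into $K_H$.

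## 1 Introduction

A periodic signal with two components traces a closed contour in the plane. For a sinusoid, this contour lies on an ellipse, and every stable linear time-invariant (LTI) system maps it to another ellipse. Convex contours are a natural enlargement of this signal class, since they are the signals all of whose projections have a single peak per period.

Grussler [1] characterized the scalar discrete-time systems that preserve single-peaked signals of period $T$, called *periodic monotonicity preserving* ($\mathrm{PMP}(T)$) systems. He also showed that these are the systems that preserve convex contours when applied to both components separately. The continuous-time theory goes back to Pólya and Schoenberg [2] and was completed by Ruscheweyh and Salinas [3, 4]. In these characterizations the two components never interact. We ask what happens when they do:

> Which systems with two coupled channels preserve convex contours?

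Such couplings arise whenever a filter has complex coefficients. If a kernel $g=g_1+ig_2$ acts on a contour $\gamma=\gamma_1+i\gamma_2$, then the first output is
$$g_1\ast\gamma_1-g_2\ast\gamma_2. \tag{1}$$
The scalar theory can make each term single-peaked, but a difference of single-peaked signals generally has several peaks.

We show that this does not occur in (1) if all real linear combinations of $g_1,g_2$ are $\mathrm{PMP}(T)$ and $g$ and $\gamma$ have the same orientation. This leads to the following results, where $T\ge4$ is fixed in the first two.

1. **Complex kernels** (Theorem 1). Preservation of positively oriented convex contours is decided by real inputs that are supported on two consecutive samples. It has a closed-form certificate of size $\mathcal O(T)$.
2. **Matrix kernels** (Theorem 2). Preservation is decided by the scalar channels together with one value of the frequency response, apart from an elementary exceptional family. The resulting class has non-empty interior. If contours of both orientations are admitted, only three degenerate families remain (Proposition 4).
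3. **Harmonic mappings** (Theorem 3). We determine all harmonic functions on the unit disk whose convolution preserves the class $K_H$ of convex harmonic mappings. No boundary regularity is assumed.

The last item is the multiplier problem posed by Clunie and Sheil-Small in 1984 [5]. For conformal mappings, every convex mapping is a multiplier, as was conjectured in [2] and proven in [6]. This fails for harmonic mappings (see, e.g., [7]). Ruscheweyh and Salinas [3] determined the *real-valued* multipliers, which correspond to uncoupled channels. To our knowledge, the general case has remained open since then (cf. [8]).

Several of our tools are classical. Lemma 1 is the separation argument from Herglotz's proof of the four-vertex theorem. Smoothing a polygon towards an affine image of a regular one is treated in [9]. Proving convexity through non-vanishing functionals follows the spirit of [6], and passing between the disk and the circle by de la Vallée Poussin means follows [2, 3].

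Section 2 collects the background and Section 3 develops the required properties of convex contours. Sections 4 and 5 contain the characterizations for systems and for harmonic mappings. Examples and conclusions follow in Sections 6 and 7. The longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notations

Throughout, $T\ge4$, $\omega:=e^{2\pi i/T}$ and $(k:l):=\{k,\dots,l\}$. Unless stated otherwise, sequences are $T$-periodic, where $T$ need not be the least period, and sums run over one period. We write
$$\Delta x(t):=x(t+1)-x(t),\qquad \hat x(k):=\sum_t x(t)\omega^{-kt},$$
and $\delta$ for the periodic unit pulse. A sequence *has a higher harmonic* if $\hat x(k)\ne0$ for some $k\in(2:T-2)$.

We identify $\mathbb R^2$ with $\mathbb C$ and set $[a,b]:=a_1b_2-a_2b_1$. A *contour* is a sequence $\gamma=\gamma_1+i\gamma_2$. Its *projections* are the real sequences $\zeta^{\mathsf T}\gamma$, $\zeta\in\mathbb R^2$. It is *flat* if it lies on a line. Its *phasor* is $v(\gamma):=(\hat\gamma_1(1),\hat\gamma_2(1))^{\mathsf T}\in\mathbb C^2$. We define
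$$\kappa(v):=4\operatorname{Im}(v_1\bar v_2),\qquad \kappa(\gamma):=\kappa(v(\gamma))=|\hat\gamma(1)|^2-|\hat\gamma(-1)|^2. \tag{2}$$
A contour without higher harmonics is the image of the regular polygon $t\mapsto\omega^t$ under an affine map with determinant $\kappa(\gamma)/T^2$.

### 2.2 Linear Dynamic Systems

A periodic kernel $G$ acts by $(G\ast u)(t):=\sum_\tau G(t-\tau)u(\tau)$. We consider kernels with values in $\mathbb R$, $\mathbb C$ and $\mathbb R^{2\times2}$. An LTI system with absolutely summable impulse response $G$ acts on $T$-periodic inputs through the kernel $G_T(t):=\sum_{k\in\mathbb Z}G(t+kT)$. The *channels* of a matrix kernel are the real kernels $\zeta^{\mathsf T}Ga$ with $\zeta,a\in\mathbb R^2$.

### 2.3 Periodic Monotonicity & Convexity

For a real sequence $u$, let $\mathrm S_c^-[u]$ be the number of cyclic sign changes in a period after deleting zeros. Let $\mathrm S_c^+[u]$ be the largest number obtainable by giving each zero a sign. The following notions are those of [1].

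**Definition 1.** A real sequence $u$ is *periodically monotone* ($u\in\mathrm{PM}(T)$) if $\mathrm S_c^-[\Delta u]\le2$, and strictly so ($u\in\mathrm{SPM}(T)$) if $\mathrm S_c^+[\Delta u]\le2$. A real kernel $g$ is in $\mathrm{PMP}(T)$ if $g\ast u\in\mathrm{PM}(T)$ for all $u\in\mathrm{PM}(T)$.

**Definition 2.** A contour is *convex* ($\gamma\in\mathrm{CC}(T)$) if all its projections are in $\mathrm{PM}(T)$. It is *strictly convex* ($\gamma\in\mathrm{SCC}(T)$) if those with $\zeta\ne0$ are in $\mathrm{SPM}(T)$. A convex contour is *positively oriented* ($\gamma\in\mathrm{CC}_+(T)$) if all determinants
$$[\gamma(t_2)-\gamma(t_1),\,\gamma(t_3)-\gamma(t_1)],\qquad t_1<t_2<t_3<t_1+T, \tag{3}$$
are nonnegative.

In particular, flat convex contours belong to $\mathrm{CC}_+(T)$. The sets $\mathrm{CC}(T)$ and $\mathrm{CC}_+(T)$ are closed. The set $\mathrm{SCC}(T)$ is open and consists of the vertex sequences of convex $T$-gons with no three collinear vertices.

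If $[\Delta\gamma(t),\Delta\gamma(t+1)]>0$ for all $t$, then consecutive edges enclose angles in $(0,\pi)$. These add up to $2\pi m$ over a period, where $m$ is the *turning number*. In this case,
$$\mathrm S_c^-[\zeta^{\mathsf T}\Delta\gamma]=\mathrm S_c^+[\zeta^{\mathsf T}\Delta\gamma]=2m\qquad\text{for all }\zeta\neq0. \tag{4}$$

A *two-sample pulse* is a contour $a\delta+b\delta(\cdot-1)$ with $a,b\in\mathbb R^2$. It is always convex, because its forward difference has at most three non-zero entries.

**Proposition 1** ([1, Theorem 3]). *For a real kernel $g$, the following are equivalent:*

- (i) $g\in\mathrm{PMP}(T)$.
- (ii) $(\Delta g,g)\in\mathrm{CC}_+(T)$.
- (iii) $\Delta g\in\mathrm{PM}(T)$ *and* $\Delta g(t)^2\ge\Delta g(t-1)\Delta g(t+1)$ *for all* $t$.

The class that we study is the following.

**Definition 3.** A complex or matrix kernel $G$ is in $\mathrm{CP}_+(T)$ if $G\ast\gamma\in\mathrm{CC}_+(T)$ for all $\gamma\in\mathrm{CC}_+(T)$.

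## 3 Convex Contours

### 3.1 Smoothing & Orientation

We first show that the orientation of a convex contour can be read off from its phasor.

**Lemma 1.** *Let $\eta\in\mathrm{SCC}(T)$ and let $u\in\mathrm{PM}(T)$ be non-constant. Then $\sum_t\eta(t)\Delta u(t)\ne0$. In particular, $\hat u(1)\ne0$.*

*Proof.* A period splits into two non-empty cyclic arcs, with $\Delta u\ge0$ on one and $\Delta u\le0$ on the other. Two edges of $\eta$ join these arcs, and the line through their midpoints strictly separates the two groups of vertices. Hence, there is an affine function $\ell$ with $\sum_t\ell(\eta(t))\Delta u(t)>0$. Since $\sum_t\Delta u(t)=0$, this number is the linear part of $\ell$ evaluated at $\sum_t\eta(t)\Delta u(t)$. For $\eta(t)=\omega^{-t}$, the latter sum equals $(\omega-1)\hat u(1)$. ∎

Let $(Ax)(t):=x(t+1)-2x(t)+x(t-1)$. Its eigenvalues are $-\lambda_k$ with $\lambda_k:=4\sin^2(\pi k/T)$. The following is a special case of [10, Theorem 5].

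**Proposition 2.** *For every real $x\ne0$ and $s>0$, it holds that $\mathrm S_c^+[e^{sA}x]\le\mathrm S_c^-[x]$.*

For $s\ge0$, let $H_s$ be the operator that keeps $\hat x(0)$ and multiplies $\hat x(k)$ by $e^{-s(\lambda_k-\lambda_1)}$ for $k\in(1:T-1)$. Then $H_0$ is the identity and $H_\infty:=\lim_{s\to\infty}H_s$ deletes all higher harmonics. These operators are real, commute with convolutions and projections, and leave phasors unchanged. Moreover,
$$u\in\mathrm{PM}(T)\text{ non-constant}\quad\Longrightarrow\quad H_su\in\mathrm{SPM}(T)\text{ for all }s\in(0,\infty]. \tag{5}$$
For finite $s$, this follows from Proposition 2 and $\Delta H_su=e^{s\lambda_1}e^{sA}\Delta u$. For $s=\infty$, it holds because $H_\infty u$ is a non-constant sinusoid by Lemma 1.

**Lemma 2.** *A contour $\gamma\in\mathrm{CC}(T)$ is flat if and only if $\kappa(\gamma)=0$. If it is not flat, then $H_s\gamma\in\mathrm{SCC}(T)$ for all $s\in(0,\infty]$. Furthermore,*
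$$\mathrm{CC}_+(T)=\{\gamma\in\mathrm{CC}(T):\kappa(\gamma)\ge0\}.$$

*Proof.* By (2), $\kappa(\gamma)=0$ if and only if $\zeta^{\mathsf T}v(\gamma)=0$ for some real $\zeta\ne0$. By Lemma 1, this means that $\zeta^{\mathsf T}\gamma$ is constant.

If $\gamma$ is not flat, then (5) gives $H_s\gamma\in\mathrm{SCC}(T)$. The determinants (3) of $H_s\gamma$ therefore do not vanish for $s\in(0,\infty]$. At $s=\infty$ they have the sign of $\kappa(\gamma)$. By continuity, all non-zero determinants at $s=0$ have this sign, and there is at least one. ∎

### 3.2 A Pairing of Convex Contours

The next result provides the cancellation-free quantity on which our characterizations rest.

**Proposition 3.** *Let $\eta\in\mathrm{SCC}(T)$ with $\kappa(\eta)>0$, and let $\gamma\in\mathrm{CC}_+(T)$ be non-constant. Then*
$$\sum_t\overline{\eta(t)}\,\Delta\gamma(t)\ne0.$$

*Proof.* Consider the real $2\times2$ matrix $M=M(\eta,\gamma):=\sum_t\eta(t)\Delta\gamma(t)^{\mathsf T}$. The sum in question equals $M_{11}+M_{22}+i(M_{12}-M_{21})$, so its squared modulus is
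$$M_{11}^2+M_{12}^2+M_{21}^2+M_{22}^2+2\det M.$$
By Lemma 1, $M\zeta\neq0$ unless $\zeta^{\mathsf T}\gamma$ is constant. Thus $M\ne0$, and it suffices to show that $\det M\ge0$.

If $\gamma$ is flat, then $\det M=0$. Otherwise, Lemmas 1 and 2 show that $M(H_s\eta,H_s\gamma)$ is invertible for all $s\in[0,\infty]$. At $s=\infty$, the two contours are affine images of the regular polygon, with linear parts $B$ and $C$ of positive determinant. If $R$ denotes the rotation by $2\pi/T$, then
$$M(H_\infty\eta,H_\infty\gamma)=\tfrac T2\,B(R-I)^{\mathsf T}C^{\mathsf T}.$$
Since $\det(R-I)=|\omega-1|^2>0$, continuity gives $\det M>0$. ∎

## 4 Convexity Preserving Systems

### 4.1 Complex Kernels

Our first main result extends Proposition 1 to complex kernels.

**Theorem 1.** *Let $g$ be a complex $T$-periodic kernel, $T\ge4$, and set $h:=\Delta g$ and $D(t):=[h(t),h(t+1)]$. Then the following are equivalent:*

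- (i) $g\in\mathrm{CP}_+(T)$.
- (ii) *All projections of $g$ are in $\mathrm{PMP}(T)$, and $|\hat g(1)|\ge|\hat g(-1)|$.*
- (iii) $\alpha g+\beta g(\cdot-1)\in\mathrm{CC}_+(T)$ *for all* $\alpha,\beta\in\mathbb R$.
- (iv) *Either $g=cg_0+d$ with $c,d\in\mathbb C$ and a real $g_0\in\mathrm{PMP}(T)$, or else $D(t)>0$ for all $t$, $g$ has turning number one, and*
$$[h(t-1),h(t+1)]^2\le4D(t-1)D(t),\qquad t\in(0:T-1). \tag{6}$$

The proof is given in Appendix A. By (4) and Proposition 1, item (iv) can be checked with $\mathcal O(T)$ operations.

Inequality (6) has a system-theoretic meaning. When $D>0$, the edges of $g$ satisfy a unique real recursion $h(t+1)=p_th(t)-q_th(t-1)$, and (6) reads $p_t^2\le4q_t$. That is, the recursion frozen at any time $t$ must not have two distinct real poles.

### 4.2 Matrix Kernels

Each output of a matrix kernel is the real part of a complex convolution. This allows us to apply Theorem 1 row by row.

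**Theorem 2.** *Let $G$ be a real $2\times2$ kernel of period $T\ge4$ that has a higher harmonic, and let $P:=\hat G(1)$. Then the following are equivalent:*

- (i) $G\in\mathrm{CP}_+(T)$.
- (ii) *All channels of $G$ are in $\mathrm{PMP}(T)$, and every $v\in\mathbb C^2$ with $\kappa(v)>0$ satisfies $Pv\ne0$ and $\kappa(Pv)\ge0$.*
- (iii) *$G$ maps every two-sample pulse in $\mathrm{CC}_+(T)$ into $\mathrm{CC}_+(T)$.*

*If $G$ has no higher harmonic, then $G\in\mathrm{CP}_+(T)$ if and only if $\kappa(v)\ge0$ implies $\kappa(Pv)\ge0$.*

The proof is given in Appendix B. The condition on $P$ in (ii) says that no counter-clockwise ellipse is annihilated or reversed.

**Remark 1.** Suppose that $\kappa(Pa)>0$ for all real $a\ne0$. Then the channel condition is the second alternative of Theorem 1(iv) for each contour $Ga$, $a\neq0$. For each $t$, it asks that a binary quadratic form in $a$ be positive and a binary quartic form be nonnegative. By continuity, the turning number needs to be computed for only one $a$. Hence, $\mathcal O(T)$ tests of fixed size suffice.

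In [1], convexity preservation refers to contours of either orientation. For real kernels this makes no difference, since $\kappa(g\ast\gamma)=|\hat g(1)|^2\kappa(\gamma)$. For coupled channels, it leaves very few systems.

**Proposition 4.** *A real $2\times2$ kernel $G$ maps $\mathrm{CC}(T)$ into itself if and only if, up to an additive constant matrix, one of the following holds:*

- (i) *$G$ has no higher harmonic.*
- (ii) *$G=gB$ with $g\in\mathrm{PMP}(T)$ and $B\in\mathbb R^{2\times2}$.*
- (iii) *$G=pa^{\mathsf T}$ with $a\in\mathbb R^2$ and a contour $p$ whose projections are all in $\mathrm{PMP}(T)$.*

The proof is given in Appendix C.

### 4.3 Application to LTI Systems

For an LTI system, the theorems are applied to $G_T$. A scalar system, such as a series of first order lags with nonnegative poles, can be $\mathrm{PMP}(T)$ for every $T$ [1]. In contrast, a dynamic coupling has to be tuned to the period.

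**Proposition 5.** *Let $G:\mathbb Z\to\mathbb R^{2\times2}$ be absolutely summable. If $G_T\in\mathrm{CP}_+(T)$ for infinitely many $T$, then $G=gB$ with a scalar impulse response $g$ and a constant matrix $B$.*

The proof is given in Appendix D.

## 5 Convex Harmonic Mappings

A complex harmonic function on the unit disk $\mathbb D$ has an expansion
$$f(re^{i\theta})=\sum_{k\in\mathbb Z}f_kr^{|k|}e^{ik\theta},$$
and convolution is defined by $(\varphi\ast f)_k:=\varphi_kf_k$. Let $\mathcal K$ be the set of sense-preserving univalent harmonic mappings of $\mathbb D$ onto convex domains. Its members satisfy $|f_1|>|f_{-1}|$. The class $K_H$ consists of those with $f_0=0$ and $f_1=1$.

We call $\varphi$ a *multiplier* if $\varphi\ast f\in\mathcal K$ for all $f\in\mathcal K$. This forces $\varphi_1\ne0$, and for $\varphi_1=1$ it is equivalent to $\varphi\ast K_H\subset K_H$. The role of the two-sample pulses will be taken by the affine images of the half-plane mapping [5]
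$$L(z):=\operatorname{Re}\frac z{1-z}+i\operatorname{Im}\frac z{(1-z)^2}\in K_H,\qquad L_k=\frac{1+k}2\quad(k\ne0).$$

A continuous $2\pi$-periodic real function is *periodically monotone* if it is non-decreasing on one arc of the circle and non-increasing on the complementary arc. A continuous closed curve is *convex* if all its projections are periodically monotone. Both properties pass to uniform limits. They also pass from functions to their samples, and from sequences to their piecewise linear interpolants.

Convolution on the circle is normalized so that Fourier coefficients multiply. The de la Vallée Poussin means of a harmonic or periodic function are
$$V_nf(\theta):=\binom{2n}{n}^{-1}\sum_{|k|\le n}\binom{2n}{n+k}f_ke^{ik\theta},\qquad n\ge1.$$
We use the following known results.

**Proposition 6.**

- (i) ([2]) *$V_n$ preserves periodic monotonicity, and $V_nF\to F$ uniformly for continuous periodic $F$.*
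- (ii) ([3, 4]) *Let $k$ be a real trigonometric polynomial such that $\alpha k+\beta k'$ is periodically monotone for all $\alpha,\beta\in\mathbb R$ (Loewner's condition). Then convolution with $k$ preserves periodic monotonicity.*
- (iii) (Radó–Kneser–Choquet, see [11]) *The Poisson integral of a homeomorphism from the circle onto the boundary of a bounded convex domain maps $\mathbb D$ univalently onto that domain.*
- (iv) ([5, Section 5]) *For analytic $h,g$, the function $h+\bar g$ is in $\mathcal K$ if and only if $|g'|<|h'|$ and, for every real $\vartheta$, $h-e^{2i\vartheta}g$ maps $\mathbb D$ conformally onto a domain that is convex in the direction $e^{i\vartheta}$.*

The next lemma is a variant of the transfer used in [3]. For completeness, it is proven in Appendix E.

**Lemma 3.** *A harmonic function $f$ with $|f_1|>|f_{-1}|$ is in $\mathcal K$ if and only if $V_nf$ is a convex curve for every $n$.*

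We can now state the solution of the multiplier problem.

**Theorem 3.** *For a harmonic function $\varphi$ on $\mathbb D$ with $\varphi_1\ne0$, the following are equivalent:*

- (i) *$\varphi$ is a multiplier.*
- (ii) *$\varphi\ast(L+b\bar L)\in\mathcal K$ for all $b\in\mathbb D$.*
- (iii) *$|\varphi_{-1}|\le|\varphi_1|$, and for every $c\in\mathbb C$, the real-valued function $\operatorname{Re}(c\varphi)$ is constant or a multiplier.*
- (iv) *$|\varphi_{-1}|\le|\varphi_1|$, and $\alpha K+\beta K'$ is a convex curve for all $\alpha,\beta\in\mathbb R$ and all $K=V_n\varphi$, $n\geq1$.*

The proof is given in Appendix F. Item (ii) is the harmonic counterpart of the theorem in [6], for which $z/(1-z)$ is the only test function needed. Item (iii) expresses all multipliers through the real-valued ones found in [3].

If $|\varphi_{-1}|=|\varphi_1|$, then some $\operatorname{Re}(c\varphi)$ with $c\neq 0$ has a vanishing first coefficient. By (iii), a multiplier of this kind is a complex multiple of a real-valued one, up to an additive constant. All remaining multipliers are described by the continuous version of (6).

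**Corollary 1.** *Let $|\varphi_{-1}|<|\varphi_1|$. Then $\varphi$ is a multiplier if and only if, for every $K=V_n\varphi$,*
$$[K',K'']>0,\qquad K'\text{ winds once around }0,\qquad[K',K''']^2\le4[K',K'']\,[K'',K''']. \tag{7}$$
*If $\varphi$ is the Poisson integral of a function $K\in C^3$, then $\varphi$ is a multiplier if and only if this single $K$ satisfies (7).*

The proof is given in Appendix G.

## 6 Examples

### 6.1 A Tuned Resonator

Consider $x(t+1)=i\rho\,x(t)+u(t)$ with output $x$, $0<\rho<1$ and $T=4$. Up to a delay and a positive factor, its kernel is $g=(1,i\rho,-\rho^2,-i\rho^3)$. This is a positively oriented strictly convex contour for every $\rho$, with
$$D(0)=D(3)=\rho+\rho^3,\qquad D(1)=D(2)=\rho^3+\rho^5,$$
$$[h(0),h(2)]=0,\qquad[h(1),h(3)]=\rho-\rho^5.$$
Inequality (6) can only fail at $t=2$, where it reads $1-\rho^2\le2\rho^2$. Hence, the resonator is in $\mathrm{CP}_+(4)$ if and only if $\rho\ge1/\sqrt3$. In particular, convexity of the kernel is not sufficient.

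### 6.2 An Open Set of Coupled Systems

Let $G(t)=R^t$, where $R$ is the rotation by $2\pi/T$. For each unit vector $a$, the contour $Ga$ is a regular polygon and satisfies (6) strictly. Moreover,
$$\kappa(Pv)=T^2|v_1+iv_2|^2>0\qquad\text{for all }v\ne0\text{ with }\kappa(v)\ge0.$$
By compactness, both properties persist under small perturbations of $G$. Theorems 1 and 2 therefore show that $G$ is an interior point of $\mathrm{CP}_+(T)\subset\mathbb R^{4T}$. The three families in Proposition 4, on the other hand, have empty interior.

### 6.3 A Discontinuous Radius of Convexity

Let $|b|<1$ and $0<r<1$. We ask when $h(rz)+b\,\overline{g(rz)}$ belongs to $\mathcal K$ for every $h+\bar g\in\mathcal K$. Up to a constant, this function is the convolution with $\varphi=\psi+b\bar\psi$, where $\psi(z)=rz/(1-rz)$. Since (7) is invariant under sense-preserving real-linear maps, we may take $b=0$.

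With $w:=K''/K'$ and $\operatorname{Im}w>0$, the last inequality in (7) is equivalent to $|w'|+\operatorname{Re}w'\le2(\operatorname{Im}w)^2$. In our case, with $z=re^{i\theta}$,
$$K'=\frac{iz}{(1-z)^2},\qquad w=i\,\frac{1+z}{1-z},\qquad w'=\frac{-2z}{(1-z)^2}.$$
The first two conditions in (7) hold, and the last becomes $r(1-\cos\theta)\le(1-r)^2$. The sharp radius is therefore $2-\sqrt3$ for every $|b|<1$. At $b=1$, it jumps to the value $\sqrt2-1$ found in [3].

## 7 Conclusion

We have shown that two coupled channels preserve positively oriented convex contours exactly when all scalar channels preserve periodic monotonicity and the first harmonic respects the orientation. For complex kernels, this gives a linear-time certificate. On the circle, it determines the multipliers of $K_H$.

We have not treated systems with more than two channels. Nor have we determined the multipliers of the subclass $K_H^0$, defined by $f_{-1}=0$, which does not contain the test functions $L+b\bar L$ with $b\neq0$.

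## References

[1] C. Grussler. On discrete-time periodic monotonicity preserving systems. arXiv:2503.23520, 2025.

[2] G. Pólya and I. J. Schoenberg. Remarks on de la Vallée Poussin means and convex conformal maps of the circle. *Pacific J. Math.* 8:295–334, 1958.

[3] St. Ruscheweyh and L. C. Salinas. On the preservation of direction-convexity and the Goodman–Saff conjecture. *Ann. Acad. Sci. Fenn. Ser. A I Math.* 14:63–73, 1989.

[4] St. Ruscheweyh and L. C. Salinas. On the preservation of periodic monotonicity. *Constr. Approx.* 8:129–140, 1992.

[5] J. Clunie and T. Sheil-Small. Harmonic univalent functions. *Ann. Acad. Sci. Fenn. Ser. A I Math.* 9:3–25, 1984.

[6] St. Ruscheweyh and T. Sheil-Small. Hadamard products of schlicht functions and the Pólya–Schoenberg conjecture. *Comment. Math. Helv.* 48:119–135, 1973.

[7] M. Dorff, M. Nowak and M. Wołoszkiewicz. Convolutions of harmonic convex mappings. *Complex Var. Elliptic Equ.* 57:489–503, 2012.

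[8] S. Beig and V. Ravichandran. Directional convexity of harmonic mappings. arXiv:1703.03593, 2017.

[9] I. J. Schoenberg. The finite Fourier series and elementary geometry. *Amer. Math. Monthly* 57:390–404, 1950.

[10] T. Ben-Avraham, G. Sharon, Y. Zarai and M. Margaliot. Dynamical systems with a cyclic sign variation diminishing property. *IEEE Trans. Automat. Control* 65, 2020. Numbering as in arXiv:1807.02779.

[11] P. Duren. *Harmonic Mappings in the Plane.* Cambridge University Press, 2004.

## A Proof to Theorem 1

**(i) ⇒ (iii).** Real two-sample pulses are flat convex contours, and their outputs are the contours in (iii).

**(iii) ⇒ (ii).** Since $g\in\mathrm{CC}_+(T)$, we have $\kappa(g)\ge0$. For every projection $k$ of $g$, item (iii) shows that $(\Delta k,k)$ is a convex contour. Its value of $\kappa$ is $4\sin(2\pi/T)|\hat k(1)|^2\ge0$. Hence, $k\in\mathrm{PMP}(T)$ by Lemma 2 and Proposition 1.

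**(ii) ⇒ (i).** Applying the projections of $g$ to real two-sample pulses shows that $\alpha g+\beta g(\cdot-1)\in\mathrm{CC}(T)$ for all real $\alpha,\beta$. Moreover,
$$\kappa(\alpha g+\beta g(\cdot-1))=|\alpha+\beta\omega|^2\kappa(g). \tag{8}$$
Let $\gamma\in\mathrm{CC}_+(T)$, which we may assume to be non-constant. Then
$$\kappa(g\ast\gamma)=|\hat g(1)\hat\gamma(1)|^2-|\hat g(-1)\hat\gamma(-1)|^2\ge0, \tag{9}$$
so by Lemma 2 it suffices to show that $g\ast\gamma$ is convex.

If $\kappa(g)=0$, then $g$ is flat. Thus $g=cg_0+d$, where $g_0$ is a projection of $g$, and $g\ast\gamma$ is an affine image of the convex contour $g_0\ast\gamma$.

Now let $\kappa(g)>0$. Fix $\sigma>0$ and set
$$\tilde g:=H_\sigma g,\qquad y^s:=\tilde g\ast H_s\gamma,\quad s\in[0,\infty].$$
By (5) and Lemma 2, each $H_s\gamma$ is a non-constant element of $\mathrm{CC}_+(T)$. For real $(\alpha,\beta)\ne0$, Lemma 2 and (8) show that $k:=\alpha\tilde g+\beta\tilde g(\cdot-1)$ is strictly convex with $\kappa(k)>0$. Conjugation and time reversal each change the sign of $\kappa$. Therefore, $\eta(\tau):=\overline{k(t+1-\tau)}$ is also strictly convex with $\kappa(\eta)>0$. Proposition 3 gives
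$$\alpha\Delta y^s(t+1)+\beta\Delta y^s(t)=\sum_\tau\overline{\eta(\tau)}\,\Delta H_s\gamma(\tau)\ne0.$$
Since $(\alpha,\beta)$ was arbitrary,
$$[\Delta y^s(t),\Delta y^s(t+1)]\ne0\qquad\text{for all }t\text{ and all }s\in[0,\infty]. \tag{10}$$

The contour $y^\infty$ is an affine image of the regular polygon. The determinant of the affine map is nonnegative by (9) and non-zero by (10). Thus, at $s=\infty$ the determinants (10) are positive and the turning number is one. Both properties persist down to $s=0$ by continuity. By (4), $y^0=H_\sigma(g\ast\gamma)$ is convex. Letting $\sigma\to0$ proves the claim.

**(ii) ⇒ (iv).** The case $\kappa(g)=0$ was treated above. Let $\kappa(g)>0$. By (8), $h$ is a non-flat element of $\mathrm{CC}_+(T)$. Since $\sum_\tau h(\tau)=0$,
$$T\,D(t)=\sum_\tau[h(t+1)-h(t),\,h(\tau)-h(t)].$$
All terms on the right are nonnegative. As $h$ is not flat, it follows that $D(t)\ge0$, with equality only if $h(t+1)=h(t)$. In particular, $D\not\equiv0$.

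By Proposition 1,
$$Q_t(\zeta):=(\zeta^{\mathsf T}h(t))^2-(\zeta^{\mathsf T}h(t-1))(\zeta^{\mathsf T}h(t+1))\ge0\qquad\text{for all }t,\zeta. \tag{11}$$
If $D$ had a zero, we could choose $t$ with $D(t-1)=0<D(t)$. Then $h(t-1)=h(t)$, and some $\zeta$ satisfies $\zeta^{\mathsf T}h(t)=1$ and $\zeta^{\mathsf T}h(t+1)=2$. This gives $Q_t(\zeta)=-1$, a contradiction. Hence $D>0$. Since $g$ is convex, its turning number is one by (4).

Whenever $D>0$, we have $h(t+1)=p_th(t)-q_th(t-1)$ with
$$p_t=\frac{[h(t-1),h(t+1)]}{D(t-1)},\qquad q_t=\frac{D(t)}{D(t-1)}.$$
In the independent coordinates $x=\zeta^{\mathsf T}h(t)$ and $y=\zeta^{\mathsf T}h(t-1)$, it holds that $Q_t=x^2-p_txy+q_ty^2$. Thus (11) is equivalent to $p_t^2\le4q_t$, which is (6).

**(iv) ⇒ (ii).** The first alternative is immediate. In the second, $g$ is strictly convex by (4), and $\kappa(g)>0$ by Lemma 2. Also, (11) holds by the preceding paragraph.

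For $\zeta\ne0$, (4) shows that $\zeta^{\mathsf T}h$ has one positive and one negative arc, separated by at most single zeros. By (11), its modulus is log-concave, and hence unimodal, on each arc. Thus $\zeta^{\mathsf T}h\in\mathrm{PM}(T)$, and Proposition 1 gives $\zeta^{\mathsf T}g\in\mathrm{PMP}(T)$. ∎

## B Proof to Theorem 2

An input with phasor $v$ produces an output with phasor $Pv$. The pulse $a\delta+b\delta(\cdot-1)$ has phasor $a+\omega^{-1}b$, so every $v\in\mathbb C^2$ is the phasor of a two-sample pulse.

If $G$ has no higher harmonic, then every output is an affine image of the regular polygon and thus convex. The last assertion therefore follows from Lemma 2. From now on, $G$ has a higher harmonic. The implication (i) ⇒ (iii) is trivial.

**(iii) ⇒ (ii).** For fixed $a$, the flat pulses $\alpha a\delta+\beta a\delta(\cdot-1)$ show that $Ga$ satisfies Theorem 1(iii). Hence, all channels are in $\mathrm{PMP}(T)$. Applying (iii) and Lemma 2 to the pulse with phasor $v$ shows that $\kappa(v)>0$ implies $\kappa(Pv)\ge0$.

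Suppose that $Pv=0$ for some $v=a+\omega^{-1}b$ with $\kappa(v)>0$. The corresponding pulse is not flat, so $a$ and $b$ are linearly independent. Its output is convex with zero phasor, and hence constant by Lemma 1. With $p:=Gb$, this means that
$$Ga=-p(\cdot-1)+\text{const}. \tag{12}$$
Adding a large multiple of this pulse to any two-sample pulse makes $\kappa$ positive and changes the output only by a constant. Therefore, *all* two-sample pulses have convex outputs.

Let $c:=2\cos(2\pi/T)$. By (12), the output of the pulse $b\delta-(cb+a)\delta(\cdot-1)$ is
$$p-c\,p(\cdot-1)+p(\cdot-2)+\text{const}.$$
The factor $1-c\omega^{-k}+\omega^{-2k}$ vanishes exactly for $k\equiv\pm1 \pmod T$. Thus, this convex output has zero phasor and is constant, which in turn shows that $p$ has no higher harmonic. By (12), neither has $Ga$. Since $a,b$ are independent, $G$ has no higher harmonic, a contradiction.

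**(ii) ⇒ (i).** Fix a unit vector $\zeta$. Let $q:=G^{\mathsf T}\zeta$, which has phasor $r:=P^{\mathsf T}\zeta$. We claim that $\kappa(r)\le0$.

Otherwise, $v:=(r_2,-r_1)^{\mathsf T}$ satisfies $\kappa(v)=\kappa(r)>0$ and $\zeta^{\mathsf T}Pv=0$. Let $\xi$ be the rotation of $\zeta$ by $\pi/2$. Since $Pv\ne0$, we have $\mu:=\xi^{\mathsf T}Pv\ne0$. Choose $w\in\mathbb C^2$ with $r^{\mathsf T}w=1$. As $\kappa$ is invariant under real rotations,
$$\kappa(P(v+\varepsilon w))=4\operatorname{Im}(\varepsilon\bar\mu)+\mathcal O(|\varepsilon|^2).$$
This is negative for a suitable small $\varepsilon\in\mathbb C$, while $\kappa(v+\varepsilon w)>0$. The contradiction to (ii) proves the claim.

The complex kernel $k:=q_1-iq_2$ thus satisfies $\kappa(k)=-\kappa(r)\ge0$, and its projections are channels of $G$. By Theorem 1, $k\in\mathrm{CP}_+(T)$. For $\gamma\in\mathrm{CC}_+(T)$, it follows that
$$\zeta^{\mathsf T}(G\ast\gamma)=\operatorname{Re}(k\ast\gamma)\in\mathrm{PM}(T).$$
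Since $\zeta$ was arbitrary, $G\ast\gamma$ is convex. Finally, $\{\kappa\ge0\}$ is the closure of $\{\kappa>0\}$ in $\mathbb C^2$, so (ii) gives $\kappa(G\ast\gamma)\ge0$. ∎

## C Proof to Proposition 4

In case (i), every output is an affine image of the regular polygon. In cases (ii) and (iii), every projection of the output is a $\mathrm{PMP}(T)$ kernel applied to a projection of the input. This proves sufficiency.

Conversely, let $G$ preserve $\mathrm{CC}(T)$ and have a higher harmonic. Flat inputs show that all channels are in $\mathrm{PMP}(T)$. Hence, each $q:=G^{\mathsf T}\zeta$ is a convex contour, with phasor $r:=P^{\mathsf T}\zeta$.

Suppose that $q$ has a higher harmonic and $\kappa(r)\ne0$. A contour without higher harmonics and with phasor $(r_2,-r_1)^{\mathsf T}$ is then strictly convex. We can add a small higher harmonic to it so that the resulting $\gamma$ is still convex and $\zeta^{\mathsf T}(G\ast\gamma)$ is non-constant. This projection has a vanishing first harmonic, which contradicts Lemma 1.

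The vectors $\zeta$ for which $q$ has no higher harmonic form a proper subspace. By continuity, $\kappa(P^{\mathsf T}\zeta)=0$ for all $\zeta$, so every $q$ is flat. In other words, the $T\times2$ matrix with rows $\zeta^{\mathsf T}\Delta G(t)$ has rank at most one for every $\zeta$.

For the two coordinate vectors $\zeta$, write these matrices as $xa^{\mathsf T}$ and $\tilde x\tilde a^{\mathsf T}$. Their sum has rank two unless $x,\tilde x$ or $a,\tilde a$ are linearly dependent. These two possibilities give the forms (ii) and (iii). The required membership in $\mathrm{PMP}(T)$ follows from that of the channels. ∎

## D Proof to Proposition 5

Let $g$ be a channel of $G$. Flat inputs and Proposition 1 show that $\Delta g_T\in\mathrm{PM}(T)$ for infinitely many $T$.

Suppose that $\Delta g$ has the signs $+,-,+$ at $t_1<t_2<t_3$. As $T\to\infty$, $\Delta g_T\to\Delta g$ pointwise, and the sum of $|\Delta g_T|$ over a period stays bounded. Hence, there are $t_4\in(t_3+1:t_1+T-1)$ with $\Delta g_T(t_4)\to0$. For a small fixed $c>0$ and all large $T$, the sequence $\Delta g_T-c$ then has at least four cyclic sign changes, which is impossible. The signs $-,+,-$ are excluded in the same way.

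Thus $\Delta g$ changes sign at most once. Since $g$ vanishes at $\pm\infty$, it follows that $g\ge0$ or $g\le0$. A linear space of such sequences has dimension at most one, because two independent sequences have a combination with the values $1$ and $-1$ at two suitable times. So channels that share the same $\zeta$, or the same $a$, are proportional.

Given non-zero channels $\zeta^{\mathsf T}Ga$ and $\tilde\zeta^{\mathsf T}G\tilde a$, choose $b$ such that $\zeta^{\mathsf T}Gb$ and $\tilde\zeta^{\mathsf T}Gb$ are both non-zero. Then all four are proportional. Hence, all entries of $G$ are multiples of one sequence. ∎

## E Proof to Lemma 3

Let $f\in\mathcal K$. Exhaust $f(\mathbb D)$ by increasing, relatively compact convex domains $\Omega_j\ni f(0)$. Let $\psi_j$ be the Riemann map onto the Jordan domain $f^{-1}(\Omega_j)$, with $\psi_j(0)=0$ and $\psi_j'(0)>0$. By Carathéodory's theorems, $\psi_j$ extends homeomorphically to the closed disk and converges locally uniformly to the identity.

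The function $f\circ\psi_j$ is harmonic, and its boundary values trace $\partial\Omega_j$ once. By Proposition 6(i), $V_n(f\circ\psi_j)$ is a convex curve. Letting $j\to\infty$ shows the same for $V_nf$.

Conversely, let all $V_nf$ be convex. Since $|f_1|>|f_{-1}|$, each projection of $V_nf$ with $\zeta\neq0$ is a non-constant periodically monotone trigonometric polynomial. It therefore takes each value at most twice per period. So $V_nf$ meets every line at most twice and is a one-to-one parametrization of the boundary of a convex domain. By Proposition 6(iii) and the sign of the Jacobian at $0$, its Poisson integral $h_n+\bar g_n$ is in $\mathcal K$.

Write $f=h+\bar g$, with $g(0)=g_n(0)=0$. The weights in $V_n$ lie in $[0,1]$ and tend to one, so $h_n\to h$ and $g_n\to g$ locally uniformly. Since $|g'(0)|<|h'(0)|$, Hurwitz's theorem and the maximum principle give $|g'|<|h'|$ on $\mathbb D$.

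Each $h-e^{2i\vartheta}g$ is a non-constant limit of conformal maps onto domains convex in the direction $e^{i\vartheta}$. By the Carathéodory kernel theorem, it is again such a map. Proposition 6(iv) gives $f\in\mathcal K$. ∎

## F Proof to Theorem 3

**(i) ⇒ (ii).** The function $L+b\bar L$ is a sense-preserving affine image of $L$, so it belongs to $\mathcal K$.

**(ii) ⇒ (iv).** For $k\neq0$, the $k$-th coefficient of $L+b\bar L$ is $\frac12\big((1+b)+k(1-b)\big)$. The coefficients with $k=\pm1$ give $|\varphi_1|>|b\varphi_{-1}|$ for all $b\in\mathbb D$. Hence, $|\varphi_{-1}|\le|\varphi_1|$.

Let $K=V_n\varphi$. Up to a constant, $V_n(\varphi\ast(L+b\bar L))$ equals
$$\tfrac12\big((1+b)K-i(1-b)K'\big),$$
which is convex by Lemma 3. As $b\to e^{2i\vartheta}$, it tends uniformly to $e^{i\vartheta}(K\cos\vartheta-K'\sin\vartheta)$. This proves (iv).

**(iv) ⇒ (i).** Let $f\in\mathcal K$, $K:=V_n\varphi$ and $\Gamma:=V_mf$. By Lemma 3, $\Gamma$ is convex. By Proposition 6(ii), convolution with any projection of $K$ preserves periodic monotonicity.

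Let $T\ge\max\{m,n\}+3$ and $\theta_t:=2\pi t/T$. Denote piecewise linear interpolation at the nodes $\theta_t$ by $I_T$, and set
$$\Lambda:=I_T\delta,\qquad g(t):=(K\ast\Lambda)(\theta_t),\qquad\gamma(t):=\Gamma(\theta_t).$$
For every $T$-periodic sequence $u$,
$$(g\ast u)(t)=(K\ast I_Tu)(\theta_t). \tag{13}$$
Interpolation and sampling preserve periodic monotonicity. By (13), all projections of $g$ are therefore in $\mathrm{PMP}(T)$.

By the choice of $T$, no other frequency of $K$ or $\Gamma$ is aliased to $\pm1$. Hence,
$$\hat g(\pm1)=TK_{\pm1}\Lambda_{\pm1},\qquad\hat\gamma(\pm1)=T\,\Gamma_{\pm1}.$$
Since $\Lambda_1=\Lambda_{-1}$, we obtain $\kappa(g)\ge0$ and $\kappa(\gamma)>0$. Theorem 1 now shows that $g\ast\gamma$ is a convex contour.

As $T\to\infty$, the convex curves $I_T(g\ast\gamma)$ converge uniformly to $K\ast\Gamma$ by (13). As $m\to\infty$, the curves $K\ast\Gamma$ converge uniformly to $V_n(\varphi\ast f)$, which is therefore convex for every $n$. Since $|\varphi_1f_1|>|\varphi_{-1}f_{-1}|$, Lemma 3 gives $\varphi\ast f\in\mathcal K$.

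**(iv) ⇒ (iii).** Let $\psi:=\operatorname{Re}(c\varphi)$, so that $V_n\psi=\operatorname{Re}(cV_n\varphi)$ and $|\psi_{-1}|=|\psi_1|$. If $\psi_1\ne0$, then $\psi$ satisfies (iv) and is a multiplier by what we have just shown. If $\psi_1=0$, then each $V_n\psi$ is periodically monotone with vanishing first harmonic. Lemma 1, applied to its samples for all large $T$, shows that it is constant. Hence, $\psi$ is constant.

**(iii) ⇒ (iv).** Apply the implication (i) ⇒ (iv) to each non-constant $\operatorname{Re}(c\varphi)$. This shows that all projections of $\alpha K+\beta K'$ are periodically monotone. ∎

## G Proof to Corollary 1

Let $K\in C^3$ be a closed curve with $|K_1|>|K_{-1}|$. We show that (7) is equivalent to
$$\alpha K+\beta K'\text{ is a convex curve for all }\alpha,\beta\in\mathbb R. \tag{14}$$
The first assertion then follows from Theorem 3(iv). So does the second, because by Proposition 6(i), (14) holds for $K$ if and only if it holds for all $V_nK$.

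Set $W:=[K',K'']$, so that $W'=[K',K''']$. For $k=\zeta^{\mathsf T}K$ and a fixed argument, $Q(\zeta):=k''^2-k'k'''$ is a quadratic form in $\zeta$ with
$$\det Q=W\,[K'',K''']-\tfrac14W'^2. \tag{15}$$

**(7) ⇒ (14).** The form $Q$ is positive at non-zero $\zeta\perp K'$ and has nonnegative determinant. Thus, it is positive semidefinite.

For $\zeta\ne0$, the first two conditions in (7) show that $k'$ has exactly two zeros per period, both simple. On each of the two arcs between them, $k''/k'$ is non-increasing from $+\infty$ to $-\infty$, since its derivative is $-Q/k'^2$. It follows that $\alpha k'+\beta k''$ has at most two cyclic sign changes, which proves (14).

**(14) ⇒ (7).** Each $(k,k')$ is a convex curve, so it does not change its sense of turning. Thus $k''^2-k'k'''$ does not change sign. Its integral over a period is $2\int k''^2\ge0$, so $Q$ is positive semidefinite. By (15),
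$$W'^2\le4W\,[K'',K''']. \tag{16}$$

The curve $K'$ is convex and does not lie on a line. It therefore runs along the boundary of its convex hull, whereas its mean value $0$ is an interior point. Hence, $K'$ has no zero. The identity
$$[K'',K''']\,K'=W'K''-WK'''$$
then bounds $|[K'',K''']|$ by a constant multiple of $|W|+|W'|$. Together with (16), this gives $|W'|\le C|W|$ for some constant $C$.

By Gronwall's inequality, $W$ vanishes nowhere or identically. The latter would confine $K'$ to a ray. So $\arg K'$ is strictly monotone, and since $K$ is convex, $K'$ winds around $0$ exactly once in one of the two directions. Lemma 2, applied to sufficiently fine samples of $K$, shows that $|K_1|>|K_{-1}|$ selects the positive direction. Thus $W>0$. ∎
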